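# Adaptive ε-minimax robust stabilization of a SISO plant of known order and perturbation memory without a priori parameter bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete-time SISO plant under bounded disturbance and coprime factor perturbations of bounded memory. Only an upper bound $N$ on the orders and the memory is known. The reference performance is the least worst-case asymptotic output bound over all causal feedbacks, linear or not, that know the plant and keep its input bounded. For each $\varepsilon\in(0,1]$ we construct one adaptive controller that attains this bound, evaluated with the disturbance norm and the input perturbation gain increased by $\varepsilon$, on every plant for which it is finite. No minimum phase property, parameter set, or hypothesis on the closed-loop signals is needed. For fixed $N$ and a plant with a finite bound for some $\varepsilon$, the number of violations of the bound grows at most polynomially in $1/\varepsilon$. We also prove three limitations of deterministic feedback, already for minimum phase plants. Exact optimality is unattainable, the memory bound cannot be dropped, and an accuracy of order $1/N$ can require exponentially many violations in $N$. The controller is not intended for practical use at large $N$.

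## 1. Introduction

Under bounded disturbance of unknown size, the coefficients of a plant need not be identifiable. Sokolov showed that adaptive control can nevertheless approach the steady-state performance of a linear controller designed for the known plant [2], [3]. His method minimizes the control criterion of the $\ell_1$ robust control theory [7] over the parameters that the data have not falsified. This minimization is nonconvex.

In [1] it is replaced by linear-fractional programming. The main result there, Theorem 2, bounds the asymptotic output by $J(\theta)+K\varepsilon$. Here $J(\theta)$ is the bound for the deadbeat controller of the known plant, and $K$ depends on the final estimate. The theorem requires a known polytope of minimum phase models and a known robust stability margin. It also requires two properties of the closed loop that are assumed rather than proved: the input is clipped only finitely often, and it obeys a bound that involves the unknown plant. Related results treat output uncertainty alone [4], autoregressive plants [5], and plants with a known approximate nominal model [6].

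Other work addresses neighbouring questions. Ho, Le, Doyle and Yue [8] bound the number of violations of a control objective, given a compact parameter set and a robust controller for each of its points. Ho [9] finds the exact minimax transient peak of a first-order plant with a known disturbance bound. Finite $\ell_2$ gain under model misspecification is studied in [10]. To our knowledge, no earlier result matches the best nonlinear controller of the known plant under coprime factor perturbations.

This paper strengthens the guarantee of [1, Theorem 2] by using a different controller. The main contributions are as follows.

1. **A better bound.** The reference value $J$ is replaced by the minimax value $J^*\le J$ over all causal feedbacks with bounded input. Within the class of [1], the ratio $J/J^*$ is unbounded. This remains true if $J$ is replaced by the best value of the $\ell_1$ criterion over linear time-invariant controllers.
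2. **Fewer assumptions.** The polytope, the minimum phase property, the known stability margin and both closed-loop hypotheses are removed. The controller is given only $N$ and $\varepsilon$. It works whenever $J^*$ is finite for the plant with $\varepsilon$-enlarged disturbance, and the number of violations has an explicit bound (Theorem 2).
3. **Both design data are needed.** No deterministic feedback guarantees $\limsup|y_t|\le J(\theta)$ exactly, even for a certain class with two coefficient vectors (Theorem 3). Without a bound on the memory, even a fixed accuracy is unattainable (Proposition 4).
4. **Exponential growth in $N$ is unavoidable.** On a class of minimum phase plants, every deterministic feedback has $e^{\Omega(N)}$ violations in the worst case at an accuracy of order $1/N$ (Theorem 4). Our upper bound on that class is $e^{O(N\log N)}$.

Several tools are borrowed. Controlled invariant sets go back to [11] and were applied to peak minimization in [12]. That nonlinear feedback can outperform linear feedback in such problems was shown in [13]. We also use search through a list of controllers [14], [15], zooming quantizers [16], finite safety games [17], and large probing inputs [18]. Trying the most optimistic performance level first is the principle of [2], [3]. The step that removes the prior set is Proposition 2. It gives a finite experiment that bounds every parameter relevant at a given performance level.

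Section 2 states the problem. Section 3 describes the experiment and Section 4 the candidate controllers. The main theorem is proved in Section 5 and the limitations in Section 6. Section 7 gives an example and Section 8 concludes.

*Notation:*

- $|x|$ is the maximum norm of a vector, and $x_s^t=(x_s,\dots,x_t)$.
- $\|G\|=\sum_k|g_k|$ for $G(\lambda)=\sum_k g_k\lambda^k$.
- $q^{-1}$ is the backward shift, and $Gx$ is the sequence $G(q^{-1})x$.

All feedbacks are deterministic and causal: $u_t$ is chosen after $y_t$ is measured.

## 2. Problem statement

### 2.1 System description

The plant is
$$a(q^{-1})y_{t+1}=b(q^{-1})u_t+v_{t+1},\qquad t\ge0,\tag{1}$$
where $a(\lambda)=1+a_1\lambda+\dots+a_n\lambda^n$ and $b(\lambda)=b_1+\dots+b_m\lambda^{m-1}$. The initial data $y_k$, $k\le0$, and $u_k$, $k<0$, are arbitrary.

**Assumption B1.** For some $\delta^w,\delta^y,\delta^u\ge0$ and an integer $\mu\ge1$,
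$$|v_{t+1}|\le\delta^w+r_t,\qquad r_t=\delta^y|y_{t+1-\mu}^t|+\delta^u|u_{t+1-\mu}^t|.\tag{2}$$

This is the disturbance model of [1], written as an inequality.

**Assumption B2.** An integer $N\ge\max(n,m,\mu)$ is known.

Pad the coefficients with zeros and put $\xi=(a_1,\dots,a_N,b_1,\dots,b_N)$. The vector $\theta=(\xi,\delta^w,\delta^y,\delta^u,\mu)$ is unknown. Define
$$\ell(\theta)=1+\sum_i(|a_i|+|b_i|)+\delta^w+\delta^y+\delta^u.$$

Let $\varphi_t=(y_t,\dots,y_{t-N+1};u_t,\dots,u_{t-N+1})$. For $\varphi=(\varphi^y;\varphi^u)\in\mathbb R^{2N}$, let $\varphi\oplus(y,u)$ be the shifted vector with new first entries $y$ and $u$. Thus $\varphi_{t+1}=\varphi_t\oplus(y_{t+1},u_{t+1})$. Put
$$f_\theta(\varphi)=\sum_i(b_i\varphi^u_i-a_i\varphi^y_i),\qquad r_\theta(\varphi)=\delta^y\max_{i\le\mu}|\varphi_i^y|+\delta^u\max_{i\le\mu}|\varphi_i^u|,$$
$$e_\theta(\varphi,y)=|y-f_\theta(\varphi)|-\delta^w-r_\theta(\varphi).$$
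Then (1) and (2) say that $e_\theta(\varphi_t,y_{t+1})\le0$ for all $t\ge0$. The following properties are immediate.

- **(E1)** $e_\theta$ is Lipschitz in $(\varphi,y)$ with constant $\ell(\theta)$.
- **(E2)** If $e_\theta(\varphi,y)\le0$ and $\rho\ge1$, then $e_\theta(\varphi/\rho,y/\rho)\le0$.
- **(E3)** If $\theta$ and $\hat\theta$ have the same $\mu$ and their other components differ by at most $\chi$, then $|e_\theta(\varphi,y)-e_{\hat\theta}(\varphi,y)|\le(2N+3)\chi\max(1,|\varphi|)$.
- **(E4)** On every trajectory, $|y_{t+1}|\le\ell(\theta)\max(1,|\varphi_t|)$.

### 2.2 Optimal robust performance with known parameters

Call a feedback *admissible* for $\theta$ if $u$ is bounded on each closed-loop trajectory with zero initial data. Define, for zero initial data,
$$J^*(\theta)=\inf_{\text{admissible feedbacks}}\ \sup_{v}\ \limsup_{t\to\infty}|y_t|,$$
where $v$ ranges over (2) and $\inf\emptyset=\infty$. The feedback may depend on $\theta$ and may be nonlinear and time-varying. Put
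$$\theta^\varepsilon=(\xi,\ \delta^w+\varepsilon,\ \delta^y,\ \delta^u+\varepsilon,\ \mu).$$

The plant is *minimum phase* if $b$ has no zeros in the closed unit disk. The criterion of [1] is then
$$J(\theta)=\frac{\delta^w}{1-\delta^y-\delta^u\|G^\xi\|},\qquad G^\xi(\lambda)=\frac{a(\lambda)-1}{\lambda b(\lambda)},$$
provided that the denominator of $J$ is positive.

Let $\mathcal B(\gamma,U)=\{\varphi:|\varphi^y|\le\gamma,\ |\varphi^u|\le U\}$. A set $C\subset\mathbb R^{2N}$ is *$(\theta,\eta)$-invariant* if $0\in C$ and, whenever $\varphi\in C$ and $e_\theta(\varphi,y)\le\eta$, there is $u$ with $\varphi\oplus(y,u)\in C$.

**Theorem 1.**

1. *$J^*(\theta)$ is the infimum of those $\gamma$ for which some box $\mathcal B(\gamma,U)$ contains a $(\theta,0)$-invariant set. Every such $\gamma$ is at least $\delta^w$. If $\delta^u>0$, one can take $U=\gamma/\delta^u$.*
2. *If $\delta^w>0$ and $J^*(\theta)<\infty$, then $J^*(\theta^\varepsilon)\to J^*(\theta)$ as $\varepsilon\downarrow0$.*
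3. *If the plant is minimum phase, $\varepsilon\ge0$ and $\delta^y+(\delta^u+\varepsilon)\|G^\xi\|<1$, then*
$$J^*(\theta^\varepsilon)\le J(\theta^\varepsilon)=J(\theta)+\frac{1+\|G^\xi\|J(\theta)}{1-\delta^y-(\delta^u+\varepsilon)\|G^\xi\|}\,\varepsilon.\tag{3}$$

*Proof.* 1) Given an invariant set in $\mathcal B(\gamma,U)$, take $u_0=0$ and keep $\varphi_t$ in the set. This gives $J^*(\theta)\le\gamma$.

Conversely, let $\gamma>J^*(\theta)$. Fix an admissible feedback with $\limsup|y_t|<\gamma$ on every trajectory. We claim that there are a finite trajectory, ending at some time $T$, and a number $U$, such that all its continuations satisfy $|y_t|\le\gamma$ and $|u_t|\le U$ for $t>T$.

Otherwise, for $k=1,2,\dots$ in turn, we could extend the current finite trajectory to a later time at which $|y_t|>\gamma$ or $|u_t|>k$. The resulting infinite trajectory would have $\limsup|y_t|\ge\gamma$ or unbounded input. This proves the claim.

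Let $C_0$ consist of all vectors $\pm\varphi_t$, $t\ge T+N$, on these continuations, and let $C$ be its convex hull. Then $0\in C\subset\mathcal B(\gamma,U)$. Take a convex combination $\varphi=\sum p_i\varphi^i$ of points of $C_0$, and let $e_\theta(\varphi,y)\le0$. Since $r_\theta$ is convex, there is $z\in[-1,1]$ with
$$y=\sum p_iy^i,\qquad y^i=f_\theta(\varphi^i)+z\,(\delta^w+r_\theta(\varphi^i)).$$
By the construction of $C_0$ and the evenness of $e_\theta$, there are $u^i$ with $\varphi^i\oplus(y^i,u^i)\in C_0$. Hence $\varphi\oplus(y,\sum p_iu^i)\in C$, and $C$ is invariant.

For any invariant $C\subset\mathcal B(\gamma,U)$ and $\varphi\in C$, the interval $\{y:e_\theta(\varphi,y)\le0\}$ lies in $[-\gamma,\gamma]$. Therefore
$$\delta^w+r_\theta(\varphi)\le\gamma\qquad(\varphi\in C).\tag{4}$$
So $\gamma\ge\delta^w$. If $\delta^u>0$, then $|\varphi^u_1|\le\gamma/\delta^u$ on $C$, and so $C\cap\mathcal B(\gamma,\gamma/\delta^u)$ is also invariant.

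2) A $(\theta^\varepsilon,0)$-invariant set is $(\theta,0)$-invariant, so $J^*(\theta^\varepsilon)\ge J^*(\theta)$. Now let $C\subset\mathcal B(\gamma,U)$ be $(\theta,0)$-invariant and let $\varepsilon U<\delta^w$. The number $\kappa=(\delta^w+\varepsilon)/(\delta^w-\varepsilon U)$ satisfies $\kappa\delta^w=\delta^w+\varepsilon+\varepsilon\kappa U$. Hence $\kappa C$ is $(\theta^\varepsilon,0)$-invariant and $J^*(\theta^\varepsilon)\le\kappa\gamma$. Let $\varepsilon\downarrow0$ and then $\gamma\downarrow J^*(\theta)$.

3) With zero initial data, the feedback $u=G^\xi y$ gives $y=v$. For the plant $\theta^\varepsilon$, induction using (2) gives $|y_t|\le J(\theta^\varepsilon)$ and $|u_t|\le\|G^\xi\|J(\theta^\varepsilon)$. The equality in (3) is a direct calculation. ∎

### 2.3 Problem formulation

Given $N$ and $\varepsilon\in(0,1]$, we seek one feedback that ensures
$$\limsup_{t\to\infty}|y_t|\le J^*(\theta^\varepsilon)$$
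for all plants satisfying B1 and B2 and all initial data. Throughout Sections 3–5,
$$h=\varepsilon/8,\qquad d=\delta^u+\varepsilon.$$

## 3. Bounding the parameters by experiment

Call an integer $g\ge1$ *feasible* if $\mathcal B(gh,gh/d)$ contains a $(\theta,6h)$-invariant set.

**Proposition 1.** *If $J^*(\theta^\varepsilon)<\infty$, then $g^*=\lfloor J^*(\theta^\varepsilon)/h\rfloor-1$ is feasible.*

*Proof.* Since $J^*(\theta^\varepsilon)\ge\varepsilon$, we have $g^*\ge7$. Put $\gamma=(g^*+2)h>J^*(\theta^\varepsilon)$. By Theorem 1, $\mathcal B(\gamma,\gamma/d)$ contains a $(\theta^\varepsilon,0)$-invariant set $C$, and $\delta^w+\varepsilon\le\gamma$. For $\kappa=1-2h/\gamma$ we get $\kappa\gamma=g^*h$ and $\kappa(\delta^w+\varepsilon)\ge\delta^w+6h$. Thus $\kappa C$ is the required set. ∎

Data cannot bound $\delta^u$ from above, and an arbitrarily large $b$ can be concealed by a large input perturbation. We show that when $\delta^u$ is large compared with the observed response, the input is of almost no use.

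**The experiment at level $g$.** A *probe* with gain $L$ and pattern $\sigma\in\{0,\pm1\}^N$, started at time $\tau$, applies
$$u_{\tau+j-1}=LX\sigma_j\quad(j=1,\dots,N),\qquad X=\max\bigl(1,|y_{\tau-N+1}^\tau|,|u_{\tau-N+1}^{\tau-1}|\bigr).$$
Its *response* is $|y_{\tau+1}^{\tau+N}|/(LX)$. A *round* with gain $L$ performs the $3^N$ probes in succession, recomputing $X$ for each. Let $Q$ be the maximum of 1 and the responses in the round. Perform rounds with $L=2,4,8,\dots$, and stop after the first round for which
$$L\ge D^{N+1},\qquad D=16g^2Q/\varepsilon.\tag{5}$$
The result of the experiment is $R=5L^2$.

Let $\theta^\circ$ be $\theta$ with $b$ and $\delta^u$ replaced by zero.

**Proposition 2.** *The experiment stops with $L\le2(16g^2\ell(\theta)^N/\varepsilon)^{N+1}$. If $g$ is feasible, then for $(\bar\theta,U)=(\theta,g)$ or for $(\bar\theta,U)=(\theta^\circ,0)$,*
$$\ell(\bar\theta)\le R,\quad\text{and }\mathcal B(gh,U)\text{ contains a }(\bar\theta,5h)\text{-invariant set}.\tag{6}$$

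*Proof.* By (E4), $Q\le\ell(\theta)^N$ in every round. This proves the first statement.

Let $C\subset\mathcal B(gh,gh/d)$ be $(\theta,6h)$-invariant. Put
$$A_k=1+\sum_{i\le k}|a_i|,\qquad B_k=\sum_{i\le k}|b_i|,\qquad Z=A_N+B_N/d.$$

*Step 1: feasibility bounds $a$ in terms of $b$.* Start from $\varphi^0=0$. By invariance we can construct $\varphi^k=\varphi^{k-1}\oplus(Y_k,U_k)\in C$ with $Y_1=h$ and $Y_{k+1}=f_\theta(\varphi^k)$ for $k\ge1$. Then $|Y_k|\le gh$ and $|U_k|\le gh/d$, and for $k\le N$,
$$a_kh=-Y_{k+1}-\sum_{i<k}a_iY_{k+1-i}+\sum_{i\le k}b_iU_{k+1-i}.$$
Hence $|a_k|\le g(A_{k-1}+B_k/d)$, and
$$A_k\le2g\,(A_{k-1}+B_k/d).\tag{7}$$
Also, (4) at $\varphi^1$ gives $\delta^w\le g$ and $\delta^y\le g$.

*Step 2: the probes bound $b$ in terms of $a$.* Let $L,Q,D$ refer to the last round. Write (1) and (2) at time $\tau+k-1$ of a probe, where $1\le k\le N$, and divide by $LX$. Signals that precede the probe then have modulus at most $1/L$, and all outputs have modulus at most $Q$. With $s_i=\sigma_{k+1-i}$ we obtain
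$$\Bigl|\sum_{i\le k}b_is_i\Bigr|\le\delta^up+QA_{k-1}+\delta^w+\delta^yQ+\frac{A_N+B_N}{L}\le\delta^up+3gQA_{k-1}+\frac{A_N+B_N}L.\tag{8}$$
Here $p\le1$ is the normalized maximum of the last $\mu$ inputs. For $k=N$ it equals $\max_{i\le\mu}|s_i|$. Every $s\in\{0,\pm1\}^k$ occurs in the round.

Put $E_k=A_k+Z/L$. Take $s_i=\operatorname{sign}b_i$ in (8) and divide by $d$. Since $d\ge\varepsilon$, $d\ge\delta^u$ and $(A_N+B_N)/d\le Z/\varepsilon$,
$$\frac{B_k}d\le1+\frac{3gQA_{k-1}}\varepsilon+\frac Z{\varepsilon L}\le\frac{4gQ}\varepsilon E_{k-1}.$$
By (7), $A_k\le10g^2QE_{k-1}/\varepsilon$. Together with $Z/L\le E_{k-1}$, these bounds give $E_k+B_k/d\le DE_{k-1}$. Thus $Z\le D^N(1+Z/L)$, and (5) yields
$$Z\le2D^N\le2L/D\le L.\tag{9}$$

*Step 3: the alternative.* Suppose that $d\le L$. Then $B_N\le L^2$, and each of $A_N,\delta^w,\delta^y,\delta^u$ is at most $L$. So $\ell(\theta)\le R$. Since $gh/d\le g$, condition (6) holds for $(\theta,g)$.

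Suppose that $d>L$, and put $\omega=3gQA_N+(A_N+B_N)/L$. By (9),
$$\frac\omega d\le\frac{4gQZ}{\varepsilon L}\le\frac{8gQ}{\varepsilon D}=\frac1{2g}.$$
Apply (8) with $k=N$ to patterns supported on $i\le\mu$ and on $i>\mu$. This gives $\sum_{i\le\mu}|b_i|\le\delta^u+\omega$ and $\sum_{i>\mu}|b_i|\le\omega$. For $\varphi\in C$ it follows that
$$\Bigl|\sum_ib_i\varphi_i^u\Bigr|\le\delta^u\max_{i\le\mu}|\varphi_i^u|+2\omega\frac{gh}d\le\delta^u\max_{i\le\mu}|\varphi_i^u|+h.$$
Therefore $e_\theta(\varphi,y)\le e_{\theta^\circ}((\varphi^y;0),y)+h$ for all $y$. The set $\{(\varphi^y;0):\varphi\in C\}$ is thus $(\theta^\circ,5h)$-invariant. Finally, $\ell(\theta^\circ)\le3L\le R$, so (6) holds for $(\theta^\circ,0)$. ∎

## 4. Candidate controllers

Given $g$ and $R\ge1$, put
$$\Delta=\frac hR,\qquad\chi=\frac h{(2N+3)g},\qquad\beta=\Bigl(1+\frac\Delta{2g}\Bigr)^{-1/N}.$$
Let $[\,\cdot\,]$ denote componentwise rounding toward zero to the lattice $\Delta\mathbb Z$.

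A *candidate* is a pair $(\hat\theta,U)$ with $U\in\{0,g\}$ and $\hat\mu\in\{1,\dots,N\}$. The other components of $\hat\theta$ are multiples of $\chi$ of modulus at most $R$, with $\hat\delta^w,\hat\delta^y,\hat\delta^u\ge0$.

The *table* of a candidate is the largest set $W$ of lattice points in $\mathcal B(gh,U)$ with the property
$$\psi\in W,\ \ y\in\Delta\mathbb Z,\ \ e_{\hat\theta}(\psi,y)\le3h\quad\Longrightarrow\quad\psi\oplus(y,u)\in W\text{ for some }u.\tag{10}$$
It is computed in finitely many steps. Start with all lattice points of the box and delete points that violate (10) until there are none. Candidates with $0\notin W$ are discarded.

**The trial of a candidate.** Apply zero input at $N$ consecutive instants, the last being $\tau$. Set
$$\psi_\tau=0,\qquad\rho_\tau=\max\bigl(1,|y_{\tau-N+1}^\tau|/\Delta\bigr).$$
For $t\ge\tau$, measure $y_{t+1}$ and put $\bar y=[y_{t+1}/\rho_t]$. If there is no $\bar u$ with $\psi_t\oplus(\bar y,\bar u)\in W$, the trial *fails*. Otherwise take the least such $\bar u$ and set
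$$u_{t+1}=\rho_t\bar u,\qquad\psi_{t+1}=\psi_t\oplus(\bar y,\bar u),\qquad\rho_{t+1}=\max(1,\beta\rho_t).\tag{11}$$
At every step without failure,
$$|y_{t+1}|\le\rho_t(g+1)h,\qquad|u_{t+1}|\le\rho_tg.\tag{12}$$

**Proposition 3.** *If (6) holds for $(\theta,g)$ or for $(\theta^\circ,0)$, then some retained candidate has a trial that never fails, whatever the preceding history and the disturbance.*

*Proof.* Let $C$ be the set in (6). Obtain $\hat\theta$ by rounding the real components of $\bar\theta$ toward zero to multiples of $\chi$. Then $(\hat\theta,U)$ is a candidate. By (E3), $|e_{\hat\theta}-e_{\bar\theta}|\le h$ for regressors in $\mathcal B(gh,U)$.

Let $\varphi\in C$, and let a lattice point $y$ satisfy $e_{\hat\theta}([\varphi],y)\le3h$. By (E1), $e_{\bar\theta}(\varphi,y)\le4h+R\Delta=5h$. So $\varphi\oplus(y,u)\in C$ for some $u$, and $[\varphi]\oplus(y,[u])\in[C]$. Thus $[C]$ has property (10), and $0\in[C]\subset W$.

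Suppose that the trial has not failed up to time $t\ge\tau$. Each entry of $\varphi_t$, divided by a suitable $\rho_j$ with $\max(\tau,t-N)\le j\le t$, is within $\Delta$ of the corresponding entry of $\psi_t$. For entries dated $k>\tau$ take $j=k-1$, and for earlier entries take $j=\tau$. Since $1\le\rho_j/\rho_t\le\beta^{-N}$ and $|\psi_t|\le g$,
$$|\varphi_t/\rho_t-\psi_t|\le\Delta+\frac\Delta{2g}(g+\Delta)\le2\Delta.$$

We also have $e_{\bar\theta}(\varphi_t,y_{t+1})\le0$. In the case $(\theta^\circ,0)$ this holds because $\varphi_t^u=0$ throughout the trial. Now (E2) and (E1) give $e_{\bar\theta}(\psi_t,\bar y)\le2R\Delta=2h$. Hence $e_{\hat\theta}(\psi_t,\bar y)\le3h$, and by (10) the trial continues. ∎

## 5. Adaptive ε-minimax stabilization

The adaptive controller first applies zero input for $N$ steps. It then runs the following stages for $g=1,2,\dots$.

> **Stage $g$.** Perform the experiment at level $g$ to obtain $R$. Try the retained candidates for $(g,R)$ in a fixed order, each until it fails. When none is left, go to stage $g+1$.

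This feedback depends only on $N$ and $\varepsilon$. For the statement, put
$$P=N+\varepsilon^{-1}+\ell(\theta)+J^*(\theta^\varepsilon),\qquad S_0=\max\bigl(1,|y_{1-N}^0|,|u_{1-N}^{-1}|\bigr).$$

**Theorem 2.** *Let the plant satisfy B1 and B2, let $0<\varepsilon\le1$, and let $J^*(\theta^\varepsilon)<\infty$. The following statements hold for all initial data and all disturbances (2), with an absolute constant $c_0$.*

1. *The controller makes finitely many trials, and the last one never fails. The input is bounded, and*
$$|y_t|\le J^*(\theta^\varepsilon)\quad\text{for all sufficiently large }t.\tag{13}$$
2. *The number of instants $t\ge1$ with $|y_t|>J^*(\theta^\varepsilon)$ is at most $P^{c_0N^3}(1+\ln S_0)$.*
3. *If a number $R\ge\ell(\theta)$ is known, it can be used in every stage in place of the experiments. Statement 1 then remains true, and the bound in statement 2 becomes $(P+R)^{c_0N}(1+\ln S_0)$.*

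*Proof.* Every experiment stops, and every stage has finitely many candidates. By Propositions 1–3, the controller cannot leave stage $g^*$. So some trial in a stage $g\le g^*$ lasts forever. In that trial, $\rho_t=1$ from some time on. By (12), from then on $|u_t|\le g$ and
$$|y_t|\le(g^*+1)h\le J^*(\theta^\varepsilon).$$
This proves statement 1.

For statement 2, note that $P\ge3$ and $g^*\le8P^2$. By Proposition 2 there is $\Pi=P^{O(N^2)}$ that bounds
$$P,\quad g,\quad R,\quad 1/\Delta,\quad 1/\chi,\quad 1/\ln(1/\beta)$$
in every stage reached. A stage has at most $2N(2R/\chi+1)^{2N+3}$ candidates, and its experiment takes $N3^N\log_2L$ steps. So the total number of trials, probing steps and preliminary zero-input steps is $\Pi^{O(N)}$.

Let $S$ be the running maximum of $S_0$ and the moduli of all subsequent inputs and outputs. By (E4), a probing or zero-input step multiplies $S$ by at most $\Pi^2$. In a trial we have $\rho_t\le S/\Delta$, with $S$ taken at time $\tau$. By (12) and (E4), the whole phase (11), including a possible failing output, multiplies $S$ by at most $2gP/\Delta$. Hence at all times
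$$\ln S\le\ln S_0+\Pi^{O(N)}.$$
In each trial, $\rho_t>1$ for at most $1+\ln(S/\Delta)/\ln(1/\beta)$ steps. After that, only a failing output can exceed $J^*(\theta^\varepsilon)$. Summing over the trials bounds the number of violations by $\Pi^{O(N)}(1+\ln S_0)$.

For statement 3, Proposition 1 shows that (6) holds with $g=g^*$ for the pair $(\theta,g^*)$. The same argument applies, now with $\Pi=(P+R)^{O(1)}$. ∎

*Remark 1.* In [1] the plant is minimum phase with $\|G^\xi\|\le G_u$ and $\delta^y+\delta^u\|G^\xi\|\le\bar\delta<1$, and $\varepsilon<(1-\bar\delta)/(2+G_u)$. Under these assumptions, (3) and (13) give
$$\limsup_{t\to\infty}|y_t|\le J(\theta)+\frac{1+G_uJ(\theta)}{1-\bar\delta-\varepsilon G_u}\,\varepsilon.$$
This is a bound of the form in [1, Theorem 2]. It holds for every disturbance, and its constant does not depend on the trajectory. It does not settle whether the algorithm of [1] satisfies its own closed-loop hypotheses.

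*Remark 2.* Theorem 2 applies to every $\theta$ compatible with the whole trajectory, so a mild disturbance can give a smaller bound. The controller also provides on-line verification: reaching stage $g$ proves that $J^*(\theta^\varepsilon)\ge(g+1)h$.

*Remark 3.* A table has at most $(2g/\Delta+1)^{2N}$ points, so all tables together take $P^{O(N^3)}$ arithmetic operations. The transient peak can be very large, and the computation is impractical at the orders simulated in [1]. In these respects we claim no improvement on [1].

## 6. Limitations of adaptive feedback

All plants in this section are minimum phase. Since $J^*\le J$, an accuracy that is unattainable relative to $J$ is also unattainable relative to $J^*$.

We specify plants by polynomials $b$ and $G$, setting $a=1+\lambda bG$. Then $G^\xi=G$, and the plant is described by
$$|y_{t+1}-f_t|\le\delta^w+r_t,\qquad f=b\,(u-Gy).$$
Each proof constructs an output sequence step by step against a given feedback. This sequence is a closed-loop output of every plant whose inequalities it satisfies.

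### 6.1 Exact optimality is unattainable

**Theorem 3.** *There are coefficient vectors $\xi^+,\xi^-$, joined by a segment of minimum phase models, and numbers $\delta^y,\delta^u,\mu$ with $\delta^y+\delta^u\|G^{\xi^\pm}\|=1/400$, with the following property. For every feedback there are $\xi\in\{\xi^+,\xi^-\}$, $\delta^w\in[1/2,1]$ and a trajectory with zero initial data on which*
$$\limsup_{t\to\infty}|y_t|>J(\theta).$$

In the proof, the two models take turns at being slightly the better explanation of the data. An exactly optimal feedback would have to follow the better one, but each change of model costs a fixed excess of the output.

*Proof.* Put $c=10^{-3}$, $\mu=700$, $\delta^y=3c/2$, $\delta^u=c$, and
$$H=\frac1{100}\sum_{i=0}^{99}\lambda^{2+6i},\qquad b^\pm=c\,(1\pm H/2),\qquad G^+=1,\quad G^-=\lambda^2.$$
The segment is minimum phase because $\|H\|=1$. Both models have $J(\theta)=\delta^w/(1-5c/2)$. Suppose that some feedback ensures $\limsup|y_t|\le J(\theta)$ on the whole class.

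With $M=Hu$ and $F^\pm=(1\pm H/2)G^\pm y$, we have
$$f_t^\pm=c\,(u_t\pm M_t/2-F_t^\pm),\qquad|f_t^+-f_t^-|/2\le r_t.$$
Let $\pi$ have period 6, with $(\pi_0,\dots,\pi_5)=(1,0,1,0,-1,0)$. Call $t\equiv2\pmod6$ a *test time*. Put
$$w_k=1-c^2/k,\quad\eta_k=w_{k+1}-w_k,\quad J_k=\frac{w_k}{1-5c/2},\quad s_k=(-1)^k,\quad\Lambda=1+2.6c.$$

Time is divided into epochs $k=1,2,\dots$. Epoch $k$ ends after its first test time with $s_kM_t>0$. During epoch $k$, put $w^{s_k}=w_k$, $w^{-s_k}=w_{k+1}$ and
$$I_t=\{y:\ |y-f_t^\pm|\le w^\pm+r_t\text{ for both signs}\}.$$
With $\bar f=(f^+ + f^-)/2$,
$$I_t\supset[\bar f_t-\varrho_t,\ \bar f_t+\varrho_t],\qquad\varrho_t=w_k+r_t-|f_t^+-f_t^-|/2\ge w_k.\tag{14}$$
Choose $y_{t+1}\in I_t$ by the first applicable rule:

- (i) take a point of modulus greater than $\Lambda$;
- (ii) if rule (ii) was not used in the last $\mu$ steps, take a point of modulus greater than $J_k+\eta_k/2$;
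- (iii) take the point nearest to $2\pi_{t+1}$.

*Step 1: the output follows the pattern.* The trajectory fits both models with $\delta^w=1$, and $1/(1-5c/2)<\Lambda$. So rule (i) is used finitely often, and $I_t\subset[-\Lambda,\Lambda]$ for large $t$. From now on we consider only large $t$.

By (14), $|\bar f_t|\le\Lambda-w_1\le3c$, and hence $|u_t|\le3+3\Lambda/2\le5$. Outputs chosen by rule (iii) vanish at odd times. At even times they are endpoints of their intervals, and $\pi_ty_t\ge1-4c$.

*Step 2: there is a last epoch.* We have $-\min I_t=\min_\pm(w^\pm+r_t-f_t^\pm)$. If both $F_t^\pm\ge3Y/2$, then $|y_{t+1-\mu}^t|\ge Y$, so $r_t\ge3cY/2+cu_t$. Therefore
$$-\min I_t\ge3cY+\min_\pm\,(w^\pm\mp cM_t/2).\tag{15}$$
At a test time,
$$F_t^+=y_t+\frac1{200}\sum_{i=0}^{99}y_{t-2-6i},\qquad F_t^-=y_{t-2}-\frac1{200}\sum_{i=0}^{99}y_{t-4-6i},$$
and each $y_j$ appears with the sign $\pi_j$. At most one of these outputs comes from rule (ii). Unless that output is $y_t$ or $y_{t-2}$, we can take $Y=1-4c-0.01=0.986$ in (15). This gives
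$$1+2.6c\ge2.958c+1-c^2-c|M_t|/2,$$
so $|M_t|\ge0.7$.

The exception cannot occur at two consecutive test times, and $|M_{t+6}-M_t|\le0.1$. Thus $|M_t|\ge0.6$ at all late test times, and the sign of $M_t$ is constant on them. Since the signs $s_k$ alternate, there is a last epoch $k$. In it, $s_kM_t\le-0.6$ at all late test times.

*Step 3: the last epoch is impossible.* The whole trajectory fits model $s_k$ with $\delta^w=w_k$, because the bounds in earlier epochs are at most $w_k$. So $\limsup|y_t|\le J_k$, and rule (ii) is used finitely often. Put $J'=J_k+\eta_k/2$. For large $t$ we then have $I_t\subset[-J',J']$, and only rule (iii) is used. Define
$$x=\max\Bigl(0,\ J_k-\liminf_{t\text{ even}}\pi_ty_t\Bigr),\qquad\Phi=\limsup_{t\to\infty}\,(J'-w_k-r_t).$$

At test times, (15) holds with $Y=J_k-x-o(1)$. The minimum in (15) equals $w_{k+1}-c|M_t|/2$, since $\eta_k\le c^2<c|M_t|$. Using $w_k=J_k-5cJ_k/2$, we get
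$$c|M_t|\ge cJ_k+\eta_k-6cx-o(1).$$
At any time, the memory window contains all inputs averaged in $M$ at the latest test time. Hence, for all large $t$,
$$w_k+r_t\ge w_k+\tfrac32c(J_k-x)+cJ_k+\eta_k-6cx-o(1).$$
It follows that
$$\Phi\le7.5\,cx-\eta_k/2.\tag{16}$$

At large odd times, $F_t^\pm=0$ and $M_t$ is an average of inputs at odd times. So $\bar f_t=cu_t$ and $\varrho_t=w_k+r_t-c|M_t|/2$. Let $V=\limsup_{t\text{ odd}}|u_t|$. From $|\bar f_t|+\varrho_t\le J'$ we obtain $cV/2\le\Phi$, and in particular $\Phi\ge0$. From $\pi_{t+1}y_{t+1}\ge\varrho_t-|\bar f_t|$ we obtain
$$\liminf_{t\text{ even}}\pi_ty_t\ge J'-\Phi-\tfrac32cV\ge J_k-4\Phi.$$
Thus $x\le4\Phi$. Now (16) gives $(1-30c)\Phi\le-\eta_k/2<0$, a contradiction. ∎

### 6.2 A bound on the memory is needed

**Proposition 4.** *Consider the plant $y_{t+1}=u_t+v_{t+1}$ with $(\delta^w,\delta^y,\delta^u)=(1,0,0)$, and the plants $y_{t+1}=y_t/2+u_t+v_{t+1}$ with $(\delta^w,\delta^y,\delta^u)=(1/4,1/2,0)$ and arbitrary finite $\mu$. Let $y_0=4$, with all other initial data zero. No feedback ensures $\limsup|y_t|<J(\theta)+1/8$ for all these plants.*

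*Proof.* The values of $J$ are $1$ and $1/2$, respectively. Suppose that such a feedback exists, and put $y_{t+1}=u_t+z_t$. If $|y_t|\le1$ and $|u_t|\ge1/8$, take $z_t=\operatorname{sign}u_t$. Otherwise take $z_t=\operatorname{sign}(y_t)\min(1,|y_t|+1/4)$, with $\operatorname{sign}0=1$.

The trajectory fits the first plant. Steps of the first kind give $|y_{t+1}|\ge9/8$, so there are finitely many of them. Choose $\mu$ larger than all their times. At those steps,
$$|z_t-y_t/2|\le3/2\le1/4+|y_0|/2.$$
At all other steps, $|z_t-y_t/2|\le1/4+|y_t|/2$. So the trajectory also fits the second plant with this $\mu$.

For large $t$ we therefore have $|y_t|<5/8$, and hence $|u_t|<1/8$. But then $|y_{t+1}|\ge|y_t|+1/8$ for all large $t$, a contradiction. ∎

### 6.3 Exponentially many violations are needed

**Theorem 4.** *Let $K\ge1$ and $N=4K+4$. There are $2^K$ plants satisfying B1 and B2, with common $\delta^w,\delta^y,\delta^u,\mu$, such that $J(\theta)=1$ and $\ell(\theta)\le3$ for each, and the convex hull of their coefficient vectors is minimum phase. For every feedback, one of them has a trajectory with zero initial data on which*
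$$|y_t|>1+\frac1{8000N}$$
*at no fewer than $e^{K/32}-1$ instants.*

*Proof.* Put $c=1/20$, $\kappa=1/(K+1)$ and $\nu=c^3\kappa/4=1/(8000N)$. Let $\mu=N$, $\delta^y=2c$, $\delta^u=c^2$ and $\delta^w=1-2c-c^2$. For $s\in\{\pm1\}^K$ define
$$G_0=\kappa\sum_{i=0}^K\lambda^{2i},\qquad G^s=G_0+\frac\kappa2(1-\lambda^2)\sum_{i=0}^{K-1}s_i\lambda^{2i},$$
$$H^s=\frac1K\sum_{i=0}^{K-1}s_i\lambda^{2(K-i)},\qquad b^s=c\,(1+cH^s).$$
The coefficients of $G^s$ are nonnegative and sum to 1, and $\|H^s\|=1$. This gives the stated properties of the plants.

Let $I_t^s$ be the interval of outputs allowed by plant $s$. Since $|f_t^s-cu_t|\le r_t$, each $I_t^s$ contains $[cu_t-\delta^w,cu_t+\delta^w]$.

Let $\pi$ have period $N$. It vanishes at odd times, equals $1$ at $0,2,\dots,2K$, and equals $-1$ at $2K+2,\dots,4K+2$. Call $t\equiv2K\pmod N$ a test time. The sequences $\zeta^s=(G^s-G_0)\pi$ satisfy $|\zeta_t^s|\le\kappa$ and $\zeta^s_{2i}=\kappa s_i$ for $0\le i<K$. At test times,
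$$(G_0\pi)_t=1,\qquad\zeta_t^s=0,\qquad(H^s\zeta^s)_t=\kappa.\tag{17}$$

Call $s$ a *survivor* if it fits all past data, and put $n_*=2^Ke^{-K/32}$. If some $y$ with $|y|>1+\nu$ is allowed by at least one survivor and excluded by at most $n_*$ survivors, take $y_{t+1}=y$. Otherwise take the point nearest to $2\pi_{t+1}$ in the intersection $I_t$ of the survivors' intervals. Some $s$ survives forever.

Suppose that the first rule is used fewer than $e^{K/32}-1$ times. Then there are always more than $n_*$ survivors, and for large $t$ the first rule is inapplicable. In particular, $I_t\subset[-1-\nu,1+\nu]$, so $|cu_t|\le1+\nu-\delta^w<\delta^w$. Thus $u$ is bounded, $0\in I_t$, and $y_t=0$ at large odd times. Put
$$z=u-G_0\pi,\quad Z=\limsup|z_t|,\quad x=\limsup|y_t-\pi_t|,\quad\Phi=\limsup\,(1+\nu-\delta^w-r_t).$$
The inclusion for $I_t$ gives, with extrema over survivors,
$$\min_sf_t^s\le\Phi+o(1),\qquad\max_sf_t^s\ge-\Phi-o(1).\tag{18}$$

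At large odd times, $f_t^s=cu_t+c^2(H^su)_t$. For $V=\limsup_{t\text{ odd}}|u_t|$, (18) gives $c(1-c)V\le\Phi$. Hence $\Phi\ge0$, and $|f_t^s|\le2\Phi+o(1)$ at odd times. Outputs at even times are endpoints, so they satisfy $1+\nu-3\Phi-o(1)\le\pi_ty_t\le1+\nu$. Therefore
$$x\le\nu+3\Phi.\tag{19}$$
At all times,
$$\bigl|f_t^s/c-\bigl((1+cH^s)(z-\zeta^s)\bigr)_t\bigr|\le2x+o(1).\tag{20}$$
With (18), this gives $Z-\kappa-c(Z+\kappa)-2x\le\Phi/c$, and so
$$Z\le2\kappa+4x+2\Phi/c.\tag{21}$$

Consider a late test time. More than $n_*$ survivors have $\min I_t^s\ge-1-\nu$. Otherwise a point just below $-1-\nu$ would make the first rule applicable. These survivors have $f_t^s\ge-\Phi-o(1)$.

Hoeffding's inequality [19] says that, for numbers $|\alpha_i|\le1$, at most $2^Ke^{-K/32}=n_*$ sign vectors satisfy $\sum s_i\alpha_i>K/4$. So one of these survivors also has $(H^sz)_t\le Z/4+o(1)$. By (17), (20) and (21),
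$$u_t=1+z_t\ge1+c\kappa-\frac{cZ}4-2x-\frac\Phi c-o(1)\ge1+\frac{c\kappa}2-3x-\frac{2\Phi}c-o(1).$$
Every memory window contains a test time. Hence, for all large $t$,
$$r_t\ge2c(1-x)+c^2\bigl(1+c\kappa/2-3x-2\Phi/c\bigr)-o(1).$$
Since $c^3\kappa/2=2\nu$, this gives $\Phi\le-\nu+3cx+2c\Phi$. By (19), $(1-11c)\Phi\le-(1-3c)\nu<0$, a contradiction. ∎

On this class, apply statement 3 of Theorem 2 with $R=3$ and $\varepsilon=\nu/3$. By (3), $J^*(\theta^\varepsilon)\le1+\nu$, so there are at most $e^{O(N\log N)}$ violations. The two exponents differ by a logarithmic factor.

## 7. Example

We show that the change from $J$ to $J^*$ matters within the class of [1]. Take
$$b=1,\qquad a=1+\lambda-\lambda^2+\tfrac16(\lambda^3+\lambda^4+\lambda^5),\qquad\delta^w=1,\quad\delta^u=\tfrac29,\quad\delta^y<\tfrac49,$$
with any $\mu$. Then $\|G^\xi\|=5/2$ and $J(\theta)=(4/9-\delta^y)^{-1}$. Let $p=(1,-1,1,1,1)$ be the vector of signs of $a_1,\dots,a_5$, and put $a_0=1$.

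A stabilizing linear time-invariant controller gives $y=T_yv$ and $u=T_uv$, where $T_y=1+\sum_{j\ge1}t_j\lambda^j$ and $\lambda T_u=aT_y-1$. Its $\ell_1$ robust performance criterion is
$$\frac{\delta^w\|T_y\|}{1-\delta^y\|T_y\|-\delta^u\|T_u\|},\tag{22}$$
taken as infinite unless the denominator is positive. Pairing the first five coefficients of $T_u$ with $p$ gives
$$\|T_u\|\ge\tfrac52-\tfrac23t_1-\tfrac56t_2+t_3+2t_4+t_5\ge\tfrac92-2\|T_y\|.$$
Thus $1-\delta^u\|T_u\|\le\frac49\|T_y\|$, and (22) is never less than $J(\theta)$.

Now let $w=(77/162-19\delta^y/18)^{-1}$ and $x_t=v_t/w$. For the known plant with zero initial data, $x_t$ can be recovered from (1); set $x_t=0$ for $t\le0$. The feedback
$$u_t=\sum_{i=1}^5a_iy_{t+1-i}+\frac w{18}x_tx_{t-1}x_{t-2}$$
gives $y_{t+1}/w=x_{t+1}+x_tx_{t-1}x_{t-2}/18$ and
$$\frac{u_t}w=\sum_{i=1}^5a_ix_{t+1-i}+\frac1{18}\sum_{i=0}^5a_ix_{t-i}x_{t-i-1}x_{t-i-2}.$$
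The right side is odd and is affine in each variable. On the cube $|x_j|\le1$, its modulus is therefore largest at a vertex.

- If $(x_t,\dots,x_{t-4})=p$, the first three terms of the second sum equal $-1$. The modulus is at most $5/2-5/36=85/36$. The case $-p$ is symmetric.
- At every other vertex, the modulus is at most $5/2-1/3+7/36=85/36$.

Since $1+\frac{19}{18}\delta^yw+\frac{85}{36}\delta^uw=w$, induction gives $|x_t|\le1$ for all $t$. Hence
$$J^*(\theta)\le\frac{19w}{18}=\frac1{77/171-\delta^y}<171.$$
As $\delta^y\uparrow4/9$, the bound of [1] and the best value of (22) both tend to infinity. By Theorems 1 and 2, the adaptive controller with sufficiently small $\varepsilon$ eventually keeps $|y_t|$ below 171.

## 8. Conclusion

Given a bound on the orders and the perturbation memory, one adaptive controller matches the best causal bounded-input controller of the known plant in steady state. The price is a margin $\varepsilon$ in the disturbance norm and the input perturbation gain. No parameter bounds or closed-loop hypotheses are used. For deterministic feedback, neither the margin nor the memory bound can be removed, and exponentially many violations in $N$ can be unavoidable. It remains open how small the transient peak can be, and whether the exponent $N^3$ can be reduced to $N$ without prior bounds.
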